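# Exact gradient averaging in extremum seeking and the role of convex dither signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michalowsky and Ebenbauer showed that a scalar extremum seeking system driven by two narrow needles moves along a weighted average of the gradient, up to an error quadratic in the needle width. We show that such a formula holds with positive weights and no error term. This is true for needles of any size and, more generally, for any generating vector fields and any dither whose integral traces a Jordan curve. We then determine which dithers need no tuning. Among dithers whose integral does not retrace its path, all solutions converge to one periodic solution for every unimodal objective if and only if the integral runs counterclockwise around a convex set.

## 1 Introduction

Extremum seeking drives a system towards a minimizer of a function $F$ of which only values can be measured. The missing derivative is recovered by means of a periodic dither signal. The usual guarantees are asymptotic: they require a small gain [3] or a high frequency [4, 5, 6].

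Michalowsky and Ebenbauer [1] studied what happens at a fixed period $T$. They drive $\dot x=F(x)u_1+u_2$ by a square wave $u_1$ and two needles $u_2$ of width $\varepsilon$ and heights $\pm\alpha$. Their main theorem states that
$$x(T)=x_0+\varepsilon\alpha\,\Phi(0,\varepsilon)\int_\varepsilon^{T/2-\varepsilon}F'(x^*(\tau))\,\Phi(\tau,\tfrac T2-\varepsilon)\,d\tau+\mathcal O(\varepsilon^2),\tag{1}$$
where $x^*$ is the solution without needles and $\Phi$ is the transition matrix of its variational equation. Wildhagen et al. [2] extended (1) to general vector fields and symmetric dithers, with a remainder $\mathcal O(T^2)$. For long periods and large inputs, these formulas do not even determine the sign of the step.

Exact smoothing formulas at fixed amplitude are known for the *averaged* system [8, 9], and they carry over approximately to the true system for small gain. Non-local results on periodic solutions of the classical sinusoidal scheme are given in [10], and several dither shapes are compared in [7]. We are not aware of a characterization of the dithers that work without a small parameter.

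We make three contributions.

- We replace (1) by an identity that is valid for all $\varepsilon$, $\alpha$ and $T$.
- We prove such an identity for all vector fields of [2] and all dithers whose integral is a Jordan curve. One period is then exactly a gradient step, with the gradient taken at a point visited during that period.
- We use this to prove that convexity of the integrated dither is necessary and sufficient for global convergence to a single periodic solution on all unimodal objectives.

Several ideas come from other fields. The two-needle identity is a scalar instance of the integral formulas for commutators of flows in [11]. Its generalization is a non-commutative Stokes argument, whose qualitative form is the sign rule for the holonomy of a contact structure [12]. The normal form in Lemma 1 generalizes the bicycle equation of [13]. The necessity proof uses Ibragimov's link between unimodality and log-concavity [14]. It also needs an extension of a theorem of Figalli and Jerison [15] from sets to signed integer-valued functions.

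Section 2 introduces the dither loop and its variations. Section 3 treats two needles, Jordan loops and convex loops, in this order. Section 4 contains two examples and Section 5 concludes. A geometric lemma is proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

For $v,w\in\mathbb R^2$ we write $v\cdot w$ for the scalar product and $\det(v,w)=v_1w_2-v_2w_1$. A *convex body* is a compact convex subset of $\mathbb R^2$ with interior points. We call $F\in\mathcal C^1(\mathbb R)$ *unimodal* if there is an $x_m$ with $(x-x_m)F'(x)>0$ for all $x\ne x_m$.

For $W\in L^1(\mathbb R^2)$ and $v\neq0$, the *marginal* $R_v$ is the density of the image of $W\,dq$ under $q\mapsto v\cdot q$. Log-concave functions are nonnegative by definition. We use the standard facts that log-concavity of densities passes to tail integrals and to absolutely continuous weak limits.

### 2.2 The dither loop

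Consider
$$\dot x=g_1(F(x))u_1(t)+g_2(F(x))u_2(t)=G(x)\cdot u(t),\qquad x(0)=x_0\in\mathbb R,\tag{2}$$
where $F$ and $g=(g_1,g_2)$ are $\mathcal C^1$ and $G=g\circ F$. Put
$$g_0=\det(g',g),\qquad b=\det(G',G)=g_0(F)F'.$$
The system of [1] has $g(p)=(p,1)$, and bounded extremum seeking [6] corresponds to $g(p)=(\sin p,\cos p)$. In both cases $b=F'$. Throughout we assume:

**A1** The dither $u$ is measurable, bounded, $T$-periodic, of zero mean, and not almost everywhere zero.

The *dither loop* $\gamma(t)=\int_0^tu$, $t\in[0,T]$, is a closed curve of length $\ell=\int_0^T|u|$. Monotone reparametrization of $\gamma$ only reparametrizes the solutions of (2). We therefore identify $\gamma$ with its arclength parametrization when convenient. The period map $P:x_0\mapsto x(T)$ is increasing and $\mathcal C^1$ on its domain.

The winding number $W$ of $\gamma$ is integer-valued, integrable and compactly supported. For every $\mathcal C^1$ vector field $X$, Green's formula reads
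$$\int_0^TX(\gamma)\cdot u\,dt=\int_{\mathbb R^2}W\,(\partial_1X_2-\partial_2X_1)\,dq.\tag{3}$$

### 2.3 Variations of the loop

Suppose that a solution exists on $[0,T]$, and let $I=x([0,T])$. Outside $I$, replace $G$ by its affine $\mathcal C^1$ continuation. This does not change the solution. It makes $G$ globally Lipschitz with constant $L=\max_I|G'|$, and it makes $\det(G',G)$ constant on each side of $I$. Hence, after this *continuation*, every value of $b$ is a value taken on $I$.

Now let $G'$ be bounded, let $\Gamma(r,t)$ be a smooth family of plane curves, and let $\xi(r,t)$ solve $\xi_t=G(\xi)\cdot\Gamma_t$ with $\xi(\cdot,0)\in\mathcal C^1$. Subscripts denote partial derivatives. For $z=\xi_r-G(\xi)\cdot\Gamma_r$, the variational equation gives
$$z_t=(G'\cdot\Gamma_t)z+(G'\cdot\Gamma_t)(G\cdot\Gamma_r)-(G'\cdot\Gamma_r)(G\cdot\Gamma_t).$$
By the Cauchy–Binet formula, this is
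$$z_t=(G'(\xi)\cdot\Gamma_t)\,z-b(\xi)\det(\Gamma_r,\Gamma_t).\tag{4}$$

## 3 Main results

### 3.1 Two needles of arbitrary size

Let $g(p)=(p,1)$, $0<\varepsilon<T/2$ and $h=T/2-\varepsilon$. The dither of [1] takes the values
$$u=(1,\alpha),\quad(1,0),\quad(-1,-\alpha),\quad(-1,0)\tag{5}$$
on consecutive intervals of lengths $\varepsilon,h,\varepsilon,h$. Its loop is a parallelogram, run through counterclockwise if $\alpha<0$. By Section 2.3, boundedness of $F'$ in the next theorem is no restriction once the solution exists on $[0,T]$.

**Theorem 1.** Let $F\in\mathcal C^1$ have bounded derivative. Let $\phi_t$ and $\psi_s$ be the flows of $F$ and $F+\alpha$, and put $x_s^*(t)=\phi_t(\psi_s(x_0))$. Then the solution of (2), (5) satisfies
$$x(T)=x_0+\alpha\int_0^\varepsilon\!\!\int_0^hF'(x_s^*(t))\,w(s,t)\,dt\,ds,\tag{6}$$
where
$$w(s,t)=\phi_t'(\psi_s(x_0))\;(\phi_{-h}\circ\psi_{-s})'(x_s^*(h))>0.$$

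*Proof.* The function $H(s)=\phi_{-h}(\psi_{-s}(x^*_s(h)))$ satisfies $H(0)=x_0$ and $H(\varepsilon)=x(T)$. Since $\partial_s\psi_{-s}=-(F+\alpha)\psi_{-s}'$, we have
$$H'(s)=(\phi_{-h}\circ\psi_{-s})'(x_s^*(h))\Big[\phi_h'(\psi_s(x_0))\big(F(\psi_s(x_0))+\alpha\big)-F(x_s^*(h))-\alpha\Big].$$
As $\phi_h'F=F\circ\phi_h$, the bracket equals
$$\alpha\big(\phi_h'(\psi_s(x_0))-1\big)=\alpha\int_0^hF'(x_s^*(t))\,\phi_t'(\psi_s(x_0))\,dt.$$
Integration over $s$ gives (6). Scalar flows have positive derivatives, so $w>0$. ∎

**Remark 1.** We have $w(0,t)=\Phi(t,h)$. If $F'$ is Lipschitz, freezing the integrand of (6) at $s=0$ therefore recovers (1). For $F(x)=x$, formula (6) gives $x(T)-x_0=\alpha(1-e^{-\varepsilon})(1-e^{-h})$. When $T=8\varepsilon$, the leading term is $3\alpha\varepsilon^2$ rather than the $2\alpha\varepsilon^2$ of [1, Lemma 1]. In that regime the remainder in (1) is of leading order.

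### 3.2 Dither signals that trace a Jordan curve

The weights remain positive for a much larger class of dithers.

**Theorem 2.** Suppose that $\gamma$ is a counterclockwise Jordan curve with interior $\Omega$. Let $x$ solve (2) on $[0,T]$, and put $I=x([0,T])$ and $L=\max_I|G'|$. Then there are measurable functions $\eta:\Omega\to I$ and $w:\Omega\to[e^{-3L\ell/2},e^{3L\ell/2}]$ such that
$$x(T)=x_0-\int_\Omega w(q)\,g_0(F(\eta(q)))\,F'(\eta(q))\,dq.\tag{7}$$
In particular, for some $\tau\in[0,T]$,
$$x(T)=x_0-\kappa\,g_0(F(x(\tau)))\,F'(x(\tau)),\qquad e^{-3L\ell/2}\le\frac{\kappa}{\operatorname{area}\Omega}\le e^{3L\ell/2}.\tag{8}$$

*Proof.* Continue $G$ as in Section 2.3. Let $Z$ map the unit disc conformally onto $\Omega$. It extends to a homeomorphism of the closures, and we normalize it by $Z(1)=\gamma(0)$. Put $\Gamma(r,t)=Z(re^{it})$.

Since $\gamma$ is rectifiable, $Z'$ belongs to the Hardy space $H^1$. This has the following classical consequences [16, Chapters 1–3]:

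- $\Gamma(1,\cdot)$ is an absolutely continuous parametrization of $\gamma$.
- $\Gamma_t(r,\cdot)\to\Gamma_t(1,\cdot)$ in $L^1(0,2\pi)$ as $r\to1$, and $\int_0^{2\pi}|\Gamma_t(r,t)|\,dt\le\ell$.
- $\int_0^1|\Gamma_r(r,0)|\,dr\le\ell/2$ (the Fejér–Riesz inequality).

Let $Q_r$ be the flow map from time $r$ to time $1$ of $dy/dr=G(y)\cdot\Gamma_r(r,0)$. Let $\xi$ solve $\xi_t=G(\xi)\cdot\Gamma_t$ with $\xi(r,0)=Q_r^{-1}(x_0)$, and set
$$H(r)=Q_r(\xi(r,2\pi)).$$
Then $H(0)=x_0$, because $\Gamma_t(0,\cdot)=0$. As $r\to1$, the maps $Q_r^{\pm1}$ tend to the identity locally uniformly. The $L^1$ convergence of the inputs and Gronwall's inequality therefore give $H(r)\to x(T)$.

By construction, the function $z$ of (4) satisfies $z(r,0)=0$. We also have $\partial_rQ_r=-Q_r'\,G\cdot\Gamma_r(r,0)$ and $\Gamma_r(r,2\pi)=\Gamma_r(r,0)$. Hence $H'(r)=Q_r'(\xi(r,2\pi))\,z(r,2\pi)$ for $r<1$. Solving (4) yields
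$$H'(r)=-\int_0^{2\pi}w(r,t)\,b(\xi(r,t))\det(\Gamma_r,\Gamma_t)\,dt,$$
where
$$w(r,t)=Q_r'(\xi(r,2\pi))\exp\int_t^{2\pi}G'(\xi(r,s))\cdot\Gamma_t(r,s)\,ds.$$
The two length bounds give $|\log w|\le L\ell/2+L\ell$.

Now $\det(\Gamma_r,\Gamma_t)=r|Z'|^2$ is the Jacobian of the coordinates $q=\Gamma(r,t)$ on $\Omega$, and $b$ is bounded. Integrating over $r$ proves (7), with $\eta$ the point of $I$ nearest to $\xi$. Formula (8) follows from the intermediate value theorem with $\kappa=\int_\Omega w$. ∎

**Remark 2.** For a clockwise loop the sign in (7) is reversed, as one sees by exchanging the two channels. Some hypothesis on the loop is needed, see Section 4.2.

**Remark 3.** The limit formula of [1, Theorem 2] is printed without a remainder, but it is only the linearization in $u_2$. Indeed, it is affine in $u_2$, whereas for bounded $F$ we have $|x(T)-x_0|\le\sup|F|\int_0^T|u_1|$ however large $u_2$ is.

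**Remark 4.** The multidimensional scheme of [2, Section 3.2] dithers one coordinate at a time. For Jordan dithers, Theorem 2 applies to each time slot. The $i$-th slot changes $x_i$ by exactly $-\kappa\,g_0(F)\,\partial_iF$, evaluated at a point visited in that slot.

### 3.3 Convex dither signals

We now ask which dithers succeed on every unimodal objective. We impose two further assumptions.

**A2** $g_0>0$ on $\mathbb R$, and the lines $\mathbb Rg(p)$, $p\in\mathbb R$, are dense among the lines through the origin.

**A3** There is a Borel unit vector field $\nu$ on $\mathbb R^2$ with $u(t)=|u(t)|\,\nu(\gamma(t))$ for almost every $t$.

Both choices of $g$ in Section 2.2 satisfy A2. Assumption A3 says that no piece of the loop is run through in both directions. It allows self-crossings and repeated laps.

**Theorem 3.** Under A1–A3 the following are equivalent.

1. The loop $\gamma$ runs counterclockwise, once or several times, around the boundary of a convex body.
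2. For every unimodal $F$ for which all solutions of (2) exist on $\mathbb R$, there is a $T$-periodic solution that passes through the minimizer, and every solution converges to it exponentially.
3. For every bounded, real-analytic, unimodal $F$, the difference of any two solutions of (2) tends to zero as $t\to\infty$.

The proof rests on two lemmas. The first says that a convex loop admits only stable periodic solutions.

**Lemma 1.** Let $g_0>0$, let $F$ be unimodal, and let $\gamma$ run once counterclockwise around a convex body. Then every $T$-periodic solution passes through $x_m$ and satisfies $P'(x_0)<1$.

*Proof.* The first claim follows from (8). We prove the second in four steps.

*Step 1: normal form.* Use arclength $s$ as time, so that $u=(\cos\theta,\sin\theta)$. By convexity, $\theta$ is nondecreasing, $\theta(s+\ell)=\theta(s)+2\pi$, and every jump of $\theta$ is smaller than $\pi$.

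As $g_0>0$, the vector $G$ never vanishes. Write $G=|G|(-\sin\beta,\cos\beta)$ with $\beta\in\mathcal C^1$. Then $\beta'=-b/|G|^2$. We pass to the state coordinate $\int dx/|G|$, again called $x$, which does not change $P'$ at a fixed point. The system becomes
$$x'=\sin\zeta,\qquad\zeta(s)=\theta(s)-\beta(x(s)),\tag{9}$$
where $\beta'>0$ to the left of $x_m$ and $\beta'<0$ to the right. We have $P'(x_0)=e^{-\Lambda}$ with
$$\Lambda=\int_0^\ell\beta'(x)\cos\zeta\,ds,$$
so we must show that $\Lambda>0$.

*Step 2: the solution rises once and falls once.* For $j\in\mathbb Z$, write $\sin\zeta=c_j(s)(\zeta-j\pi)$ with $|c_j|\le1$, and put $E_j(s)=\exp\int_0^s\beta'(x)c_j$. Since $d\zeta=d\theta-\beta'(x)\sin\zeta\,ds$, we get
$$d\big(E_j\,(\zeta-j\pi)\big)=E_j\,d\theta\ge0$$
as measures. Thus the sign of $\zeta-j\pi$ is nondecreasing in $s$.

Moreover $\zeta(s+\ell)=\zeta(s)+2\pi$, and $x$ is not constant because $\gamma$ does not lie in a line. Let $[x_-,x_+]$ be the range of $x$. Up to endpoints, a period consists of four consecutive intervals:

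- $-\pi<\zeta<0$, where $x$ falls from $x_+$ to $x_-$;
- $\zeta=0$, where $x$ rests at $x_-$ for a time $m_-\ge0$;
- $0<\zeta<\pi$, where $x$ rises to $x_+$;
- $\zeta=\pi$, where $x$ rests at $x_+$ for a time $m_+\ge0$.

For $y\in(x_-,x_+)$, let $\theta_\downarrow(y)$ and $\theta_\uparrow(y)$ be the values of $\theta$ when $x=y$ in the first and third interval. Then $\theta_\downarrow$ is nonincreasing, $\theta_\uparrow$ is nondecreasing, and
$$\beta-\pi<\theta_\downarrow<\beta<\theta_\uparrow<\beta+\pi.\tag{10}$$
For continuous $f$, the substitution $y=x(s)$ gives
$$\int_0^\ell f(x)\cos\zeta\,ds=m_-f(x_-)-m_+f(x_+)+\int_{x_-}^{x_+}f\rho\,dy,\tag{11}$$
with the integrable function
$$\rho=\cot(\theta_\uparrow-\beta)+\cot(\beta-\theta_\downarrow)=\frac{\sin\Delta}{\sin(\theta_\uparrow-\beta)\sin(\beta-\theta_\downarrow)},\qquad\Delta=\theta_\uparrow-\theta_\downarrow.$$
The function $\Delta$ is nondecreasing with values in $(0,2\pi)$. Hence there is a $c\in[x_-,x_+]$ such that $\Delta<\pi$ and $\rho>0$ on $(x_-,c)$, while $\Delta\ge\pi$ and $\rho\le0$ on $(c,x_+)$.

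*Step 3: location of $c$.* Replacing $x$, $\theta$, $\beta(\cdot)$ by $-x$, $\theta+\pi$, $\beta(-\,\cdot)$ preserves (9) and $\Lambda$. We may therefore assume that $\beta(x_+)\le\beta(x_-)$. Then $x_-\le x_m<x_+$, and there is a unique $d\in[x_m,x_+]$ with $\beta(d)=\beta(x_-)$. We claim that $c\le d$.

We first show that $|\beta-\beta(c)|\le\pi$ on $[x_-,x_+]$. If $x_-<y\le y'<c$, then by (10) both $\beta(y)$ and $\beta(y')$ lie in $(\theta_\downarrow(y'),\theta_\uparrow(y'))$. If $c<y'\le y<x_+$, both lie in $(\theta_\uparrow(y')-\pi,\theta_\downarrow(y')+\pi)$. In each case the interval has length at most $\pi$. Letting $y'\to c$ gives the bound.

Next, put $f=\sin(\beta-\beta(c))$. By (9),
$$\sin(\theta-\beta(c))=x'\cos(\beta(x)-\beta(c))+f(x)\cos\zeta.$$
The left side integrates to zero over a period because $\gamma$ is closed. The first term on the right does so because $x$ is periodic. Thus (11) vanishes for this $f$.

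Suppose that $c>d$. Then $\beta>\beta(c)$ on $[x_-,c)$ and $\beta<\beta(c)$ on $(c,x_+]$. So $f\ge0$ to the left of $c$ and $f\le0$ to the right. All terms on the right of (11) are then nonnegative, and $f\rho>0$ just to the left of $c$. This contradiction proves the claim.

*Step 4: sign of $\Lambda$.* For $\beta(x_-)<p<\beta(x_m)$, let $y_1(p)<x_m<y_2(p)$ be the two solutions of $\beta(y)=p$. Taking $f=\beta'$ in (11) and substituting $p=\beta(y)$ on $[x_-,x_m]$ and $[x_m,d]$, we obtain
$$\Lambda=m_-\beta'(x_-)-m_+\beta'(x_+)+\int_d^{x_+}\beta'\rho\,dy+\int_{\beta(x_-)}^{\beta(x_m)}\big[\rho(y_1(p))-\rho(y_2(p))\big]dp.$$
The first two terms are nonnegative, and so is the third because $c\le d$. In the fourth, each of the two cotangents in $\rho$ is at least as large at $y_1$ as at $y_2$, by the monotonicity of $\theta_\uparrow$ and $\theta_\downarrow$. Hence $\Lambda\ge0$.

Suppose that $\Lambda=0$. Then $m_+=0$, and there are two cases.

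- If $d<x_+$, then $\rho=0$ almost everywhere on $(d,x_+)$, so $\Delta=\pi$ there. When $x$ turns at $x_+$, the angle $\theta$ jumps by $2\pi-\Delta=\pi$, which is impossible.
- If $d=x_+$, then $x_-<x_m$, so $m_-=0$. The vanishing of the fourth term forces $\theta_\uparrow$ and $\theta_\downarrow$ to be constant. Then $\theta$ gains $2\pi$ in two jumps, which is again impossible.

Thus $\Lambda>0$. ∎

**Lemma 2.** Let $W\in L^1(\mathbb R^2)$ be integer-valued and compactly supported, with $\int W>0$. If all marginals of $W$ are log-concave, then $W=k\mathbf 1_K$ almost everywhere, for a convex body $K$ and an integer $k\ge1$.

For indicator functions of sets of finite perimeter this is due to Figalli and Jerison [15]. Winding numbers can change sign, so we prove the general case in the Appendix.

*Proof of Theorem 3.* **1 ⇒ 2.** With $k$ laps, the period map is the $k$-th iterate of the map for one lap, so it suffices to treat one lap. The solutions that meet $x_m$ during $[0,T]$ have initial values in a compact set, since the backward flow is defined and continuous. For large $|x_0|$ the solution therefore stays on one side of $x_m$. By (8), $P(x_0)-x_0$ then has the sign of $-x_0$.

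By Lemma 1, $P-\mathrm{id}$ has negative derivative at each of its zeros. It therefore has exactly one zero $x_p$. Since $P$ is increasing, every orbit of $P$ converges monotonically to $x_p$, and it does so geometrically because $P'(x_p)<1$. Solutions depend locally Lipschitz continuously on their initial values, uniformly on $[0,T]$. This gives exponential convergence in continuous time.

**2 ⇒ 3.** If $F$ is bounded then so is $G$, and all solutions exist on $\mathbb R$.

**3 ⇒ 1.** Fix $p\in\mathbb R$ and put $v=g(p)$. Let $f$ be bounded, analytic and unimodal, and take $F=p+\delta f$ with $\delta\downarrow0$. Then $x(t)=x_0+v\cdot\gamma(t)+\mathcal O(\delta)$. Since $u$ has zero mean,
$$P(x_0)-x_0=\int_0^T(G(x)-v)\cdot u\,dt=\delta\int_0^Tf(x_0+v\cdot\gamma)\,g'(p)\cdot u\,dt+o(\delta).$$
By (3), this becomes
$$P(x_0)-x_0=-\delta g_0(p)D(x_0)+o(\delta),\qquad D(x)=\int R_v(y)f'(x+y)\,dy,\tag{12}$$
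where $R_v$ is the marginal of the winding number.

If $D(x_1)>0>D(x_2)$ for some $x_1<x_2$, then $P(x_1)<x_1<x_2<P(x_2)$ for small $\delta$. The two orbits then stay apart, contrary to statement 3. Hence
$$D\text{ never changes sign from positive to negative.}\tag{13}$$

Let $N_\sigma$ be the centered Gaussian density of variance $\sigma^2$. For $A,B,a>0$, choose
$$f'(y)=BN_\sigma(y-a)-AN_\sigma(y).$$
This $f$ is bounded and analytic. It is unimodal because $N_\sigma(y-a)/N_\sigma(y)$ increases strictly from $0$ to $\infty$. With $R^\sigma=R_v*N_\sigma$, statement (13) says that
$$y\mapsto D(-y)=BR^\sigma(y+a)-AR^\sigma(y)$$
never changes sign from negative to positive. Letting $A\to0$, and separately $B\to0$, shows that $R^\sigma$ does not take both signs. Its integral is $\int W$, and we distinguish three cases.

- If $\int W=0$, then $R_v=0$ for a dense set of directions, so $W=0$ by the Fourier slice theorem. By (3), the image of $u\,dt$ under $\gamma$ vanishes. By A3 this vector measure has total variation $\ell>0$, a contradiction.
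- If $\int W<0$, then $R_v\le0$. As $R_v$ is nonzero with compact support, $D$ is positive far to the left and negative far to the right. This contradicts (13).
- If $\int W>0$, then $R_v\ge0$ and $R^\sigma>0$. Since $A/B$ is arbitrary, $R^\sigma(y+a)/R^\sigma(y)$ is nonincreasing in $y$ for every $a>0$. Thus $R^\sigma$ is log-concave.

Only the third case can occur. Letting $\sigma\to0$, and then using A2 and the weak continuity of $v\mapsto R_v$, we find that all marginals of $W$ are log-concave. Lemma 2 gives $W=k\mathbf 1_K$.

Let $\mu$ be the image of $|u|\,dt$ under $\gamma$. By (3), A3 and Green's formula for $K$, the vector measure $\nu\mu$ equals $k$ times arclength on $\partial K$, multiplied by the counterclockwise unit tangent. Therefore $\mu$ is $k$ times arclength on $\partial K$, and $\nu$ is that tangent $\mu$-almost everywhere. The arclength parametrization of $\gamma$ thus stays on $\partial K$, and its velocity is the counterclockwise unit tangent almost everywhere. This is statement 1. ∎

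**Remark 5.** Statement 1 covers the needles (5) with $\alpha<0$. It also covers sinusoids and square waves in quadrature with the descending orientation. There is no restriction on their period or amplitude. The implication 1 ⇒ 2 uses only the part $g_0>0$ of A2.

If solutions can escape in finite time, as in the quadratic example of [1], the domain of $P$ is an open interval and Lemma 1 still applies. There is then at most one periodic solution. If it exists, it attracts every solution that survives one period.

**Remark 6.** For a non-convex counterclockwise Jordan loop, the proof yields a bounded analytic unimodal $F$ with $P(x_1)<x_1<x_2<P(x_2)$. Together with (8), this gives at least three periodic solutions. Assumption A3 cannot simply be omitted, since inserting a back-and-forth excursion into $\gamma$ leaves $P$ unchanged. Without A3, statement 3 still forces $W=k\mathbf 1_K$ with $k\ge0$.

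## 4 Examples

### 4.1 Objectives with local minima

It was asked in [2] whether a long period can even out local minima. For two needles we can prove this for the true system.

**Proposition 1.** Consider (2), (5) with $g(p)=(p,1)$ and $\alpha<0$. Suppose that $F'$ is bounded, that $F$ attains its minimum $F_{\min}>|\alpha|$, and that
$$F(x)=F(y),\quad y-x\ge hF_{\min}\quad\Longrightarrow\quad F'(x)<F'(y).\tag{14}$$
Then all solutions converge to one periodic solution, which passes through every global minimizer of $F$.

*Proof.* Put $E=F\circ\phi_h-F$. At a zero $x$ of $E$ we have $\phi_h'(x)=1$ and $\phi_h(x)-x\ge hF_{\min}$, so $E'(x)>0$ by (14). Every global minimizer $x_m$ satisfies $E(\phi_{-h}(x_m))\le0\le E(x_m)$. Hence $E$ has exactly one zero $\bar x$, and $x_m\in[\bar x,\phi_h(\bar x)]$.

Let $\Psi'=1/(F+\alpha)$ and $M=\Psi\circ\phi_h-\Psi$. Then
$$M'=\frac{\alpha E}{F\,(F+\alpha)\,(F\circ\phi_h+\alpha)}.$$
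So $M$ increases strictly to the left of $\bar x$ and decreases strictly to the right. Since $\Psi\circ\psi_\varepsilon=\Psi+\varepsilon$, the step $P(x)-x$ has the sign of
$$\Psi(\phi_h(\psi_\varepsilon(x)))-\Psi(\psi_\varepsilon(\phi_h(x)))=M(\psi_\varepsilon(x))-M(x).$$
This is positive for $x\le\psi_{-\varepsilon}(\bar x)$, negative for $x\ge\bar x$, and strictly decreasing in between. Hence $P$ has a unique, globally attracting fixed point $x_p$. The corresponding solution runs from $x_p<\bar x$ to $\phi_h(\psi_\varepsilon(x_p))>\phi_h(\bar x)$. ∎

If $F$ is radially unbounded and its critical points lie in a compact interval $J$, then (14) holds for all large $T$. It suffices that $hF_{\min}$ exceeds the diameter of $\{F\le\max_JF\}$, because $x$ and $y$ then lie on opposite sides of $J$. The price is an oscillation of amplitude at least $hF_{\min}$.

### 4.2 A dither that climbs

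If $W\ge0$, the approximation (12) is a descent step with nonnegative weights. The true system can nevertheless ascend.

Take a counterclockwise limaçon with an inner loop. Its turning number is $2$. Add three small clockwise curls on the outer side of the inner loop, where $W=1$. The resulting smooth regular curve has $W\ge0$ and turning number $-1$.

Let $g(p)=(\sin p,\cos p)$ and $F(x)=\lambda x$, where $\lambda>\max|\theta'|$. In the notation of (9), we have $\zeta=\theta+\lambda x$ and $\zeta'=\theta'+\lambda\sin\zeta$. The interval $[\pi/2,3\pi/2]$ is therefore forward invariant for $\zeta$. Since $\theta$ loses $2\pi$ per period, a solution starting with $\zeta$ in this interval gains at least $\pi/\lambda$ in every period, although $F'>0$. The Jordan hypothesis of Theorem 2 thus cannot be replaced by $W\ge0$.

## 5 Conclusions and outlook

The approximate gradient averaging found in [1] has an exact counterpart whenever the integrated dither is a Jordan curve. Under A2 and A3, convexity of the loop is precisely the condition for global convergence to a single periodic solution on all unimodal objectives.

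These results concern scalar systems and, through Remark 4, the individual steps of coordinate-wise schemes. Convergence in several variables without a small parameter remains to be understood. It would also be of interest to describe all self-intersecting loops that descend on every monotone objective.

## 6 Appendix

### 6.1 Proof of Lemma 2

Let $K$ be the convex hull of the essential support of $W$. It is a convex body, and it suffices to show that $W$ is locally constant in its interior. As in [15], we pass through the Sobolev space $H^{1/2}$. Step 1 rules out cancellation between positive and negative values of $W$; its moment argument is familiar from local support theorems for the Radon transform [17]. Step 4 is the known rigidity of integer-valued $H^{1/2}$ functions [18].

*Step 1: for each unit vector $e$, the support of $R_e$ contains the projection of $K$.* The support of $R_e$ is an interval. Choose coordinates with $e=(1,0)$, and let $\bar y$ be its right endpoint. By symmetry it suffices to show that $W=0$ on $\{q_1>\bar y\}$.

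The tails
$$S_t(y)=\int_{q_1+tq_2>y}W\,dq$$
are log-concave in $y$. Fix $\delta>0$. As $t\to0$, we have $S_t(\bar y-\delta)\to S_0(\bar y-\delta)>0$. Since the marginals are nonnegative,
$$S_t(\bar y+\delta)\le\frac1\delta\int W(q)\,(q_1+tq_2-\bar y)_+\,dq=\mathcal O(|t|),$$
because the integral is Lipschitz in $t$ and vanishes at $t=0$. Log-concavity now gives, for every integer $n\ge1$,
$$S_t(\bar y+(2n-1)\delta)\le S_t(\bar y-\delta)\left(\frac{S_t(\bar y+\delta)}{S_t(\bar y-\delta)}\right)^n=\mathcal O(|t|^n).$$
As $\delta$ was arbitrary, $S_t(y)=\mathcal O(|t|^n)$ for all $y>\bar y$ and all $n$.

Let $\varphi$ be smooth and vanish on a neighborhood of $(-\infty,\bar y]$. By the last estimate, the smooth function $t\mapsto\int W(q)\varphi(q_1+tq_2)\,dq$ vanishes to infinite order at $t=0$. Hence
$$\int W(q)\,\varphi^{(n)}(q_1)\,q_2^n\,dq=0\qquad\text{for all }n\ge0.$$
For each $n$, every test function on $(\bar y,\infty)$ is of the form $\varphi^{(n)}$. The Weierstrass approximation theorem gives $W=0$ almost everywhere on $\{q_1>\bar y\}$.

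*Step 2: the marginals are uniformly Lipschitz near interior points.* Take an interior point of $K$ as the origin, and choose $r>0$ such that $K$ contains the disc of radius $4r$. By Step 1, $\int_{3r}^\infty R_e>0$ for all unit vectors $e$. This integral is continuous in $e$, so it has a positive lower bound.

The supports of the $R_e$ are uniformly bounded. Hence there is an $m>0$ such that each $R_e$ is at least $m$ at some point of $[3r,\infty)$ and at some point of $(-\infty,-3r]$. By log-concavity, $R_e\ge m$ on $[-3r,3r]$.

For $y\in[-3r,3r]$, log-concavity also gives $R_e\ge\sqrt{mR_e(y)}$ on the interval $\frac12(y+[-3r,3r])$. Therefore $3r\sqrt{mR_e(y)}\le\int W$. The concave functions $\log R_e$ are thus uniformly bounded on $[-3r,3r]$. It follows that the $R_e$ are uniformly bounded and uniformly Lipschitz on $[-2r,2r]$.

*Step 3: $W$ is of class $H^{1/2}$ near the origin.* Let $\chi$ be an even smooth cutoff that equals $1$ on $[-r,r]$ and is supported in $(-2r,2r)$. Put $A_e=\chi R_e$ and $B_e=(1-\chi)R_e$, and write $e=(\cos\vartheta,\sin\vartheta)$.

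Define $V$ by $\hat V(\lambda e)=\hat A_e(\lambda)$ for $\lambda\neq0$. This is consistent because $A_{-e}(y)=A_e(-y)$. The function $\hat V$ is bounded, and by Step 2,
$$\int_{\mathbb R^2}|\omega|\,|\hat V(\omega)|^2\,d\omega=\int_0^\pi\!\!\int_{\mathbb R}\lambda^2|\hat A_e(\lambda)|^2\,d\lambda\,d\vartheta=2\pi\int_0^\pi\|A_e'\|_{L^2}^2\,d\vartheta<\infty.$$
Thus $V\in H^{1/2}(\mathbb R^2)$.

By the Fourier slice theorem, the transform of $W-V$ at $\lambda e$ is $\hat B_e(\lambda)$. Let $\Pi_\sigma$ be the Poisson kernel, whose transform is $e^{-\sigma|\omega|}$. Fourier inversion in polar coordinates gives
$$\big((W-V)*\Pi_\sigma\big)(q)=\frac1{2\pi^2}\int_0^\pi\!\!\int_{\mathbb R}B_e(y)\operatorname{Re}\frac1{(\sigma-i(e\cdot q-y))^2}\,dy\,d\vartheta.$$
The $B_e$ vanish on $[-r,r]$ and are bounded in $L^1$. Letting $\sigma\to0$, we obtain for almost every $|q|<r/2$
$$W(q)-V(q)=-\frac1{2\pi^2}\int_0^\pi\!\!\int_{\mathbb R}\frac{B_e(y)}{(e\cdot q-y)^2}\,dy\,d\vartheta.$$
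The right side is a smooth function of $q$ on this disc.

*Step 4: $W$ is constant near the origin.* For $z\in\mathbb R^2\setminus\{0\}$, the quotient $|e^{i\omega\cdot z}-1|^2/|z|$ is at most $2|\omega|$ and tends to zero as $z\to0$. By Plancherel's theorem and dominated convergence, $\|V(\cdot+z)-V\|_{L^2}^2=o(|z|)$. Since $W$ is integer-valued and $W-V$ is smooth on $\{|q|<r/2\}$,
$$\int_{|q|<r/4}|W(q+z)-W(q)|\,dq\le\int_{|q|<r/4}|W(q+z)-W(q)|^2\,dq=o(|z|).$$
The distributional gradient of $W$ therefore vanishes near the origin.

The interior of $K$ is connected, so $W=k\mathbf 1_K$ almost everywhere for an integer $k$. Finally, $k\ge1$ because $\int W>0$. ∎
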